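# Exact Coderivative Formulas for Hölder Metric Subregularity with Applications to Fractional Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li and Mordukhovich bounded the modulus of metric $q$-subregularity, $q\in(0,1]$, by the reciprocal of a coderivative constant. We strengthen their estimate to an equality for every $q>0$ and every closed-graph multifunction, using Clarke coderivatives in Banach spaces and regular coderivatives in Asplund spaces. The formula involves the distance function to the solution set. It tests only coderivative elements that are aligned with a generalized gradient of this function and satisfy an Euler-type inequality. A concave alignment tolerance $\omega$ works for all mappings if and only if $\int_0^1dr/\omega(r)<\infty$. For subanalytic mappings between Euclidean spaces and the tolerance $r\log^2r$, the Euler-type inequality can be dropped, and we obtain a formula for the best order of subregularity. For rational $q$ the alignment can then be replaced by an exact inclusion. This yields exact exponents and constants in fractional error bounds with nonisolated solutions.

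## 1 Introduction

Let $F\colon X\rightrightarrows Y$ be a closed-graph multifunction between Banach spaces, let $(\bar x,\bar y)\in\operatorname{gph}F$, and let $q>0$. The mapping $F$ is *metrically $q$-subregular* at $(\bar x,\bar y)$ if for some $c>0$

$$d\big(x;F^{-1}(\bar y)\big)\le c\,d\big(\bar y;F(x)\big)^q\quad\text{for all }x\text{ near }\bar x.\tag{1.1}$$

The infimum of such $c$ is the *modulus* $\operatorname{subreg}^qF(\bar x,\bar y)$. The order and the modulus enter error bounds and convergence rates, for instance those of the proximal point method [14, Sections 6 and 7]. After a translation we assume that $\bar y=0$, and we write

$$S:=F^{-1}(0),\qquad \rho(x):=d(x;S).$$

The principal result of Li and Mordukhovich [14, Theorem 3.3] states that $\operatorname{subreg}^qF(\bar x,0)\le\alpha^{-1}$ for $q\in(0,1]$ in Asplund spaces. Here $\alpha$ is, roughly, the lower limit of $q\|x^*\|\,\|y\|^{q-1}$ over regular coderivative elements $x^*$ at points $(x,y)\in\operatorname{gph}F$ with $x\notin S$. Kruger [10, 11] enlarged this constant, treated nonlinear moduli, and expressed the modulus exactly through a nonlocal primal slope. Conditions weighted by the distance instead of the residual appear in [5], and Cuong and Kruger [6] unify both kinds.

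For $q=1$, dual constants of this type are exact for some special classes, such as convex and lower-$C^1$ inequalities [6, 15]. In general they are not, as Gfrerer and Kruger point out in [8, Section 2]. Example 6.2 below shows that $\alpha$ and its enlargement can miss the best order by an arbitrarily large factor, even for a polynomial equation in two variables.

All these dual conditions bound the norm of $x^*$ regardless of its direction. The aim of this paper is to show that almost all directions can be ignored. It suffices to test those $x^*$ that lie within $\omega(\|y\|)$ of a vector $\mu\xi$, where $\xi$ is a generalized gradient of $\rho$ and $\mu\ge0$. The tolerance may be as small as $\omega(r)=r\log^2r$. For $q\le1$ this is negligible against the threshold $r^{1-q}$ with which $\|x^*\|$ is compared. Moreover, the quantity to be bounded is the multiplier $\mu$, which may be much larger than $\|x^*\|$. We prove the following.

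- If the test is further restricted by the *Euler inequality* $q\mu\rho(x)\ge(1-\epsilon)\|y\|$, then the lower limit of $q\mu\|y\|^{q-1}$ equals the reciprocal of the modulus for every closed-graph mapping (Theorem 3.5). This implies [14, Theorem 3.3] (Corollary 3.6).
- The only requirement on a concave tolerance is $\int_0^1dr/\omega(r)<\infty$, and it cannot be weakened (Theorem 4.1).
- For subanalytic mappings in finite dimensions and $\omega(r)=r\log^2r$, the formula is exact without the Euler inequality, and the best order is the lower limit of $\|y\|/(\mu\rho(x))$ (Theorem 5.2). The best order, and the modulus for rational $q$, can also be read off the solutions of a single inclusion (Theorem 5.3).

The formulas use information about $S$, and Example 4.3 shows that some such information is unavoidable. The Euler inequality makes the necessity half of Theorem 3.5 immediate. A similar effect occurs in [6, Theorem 3.2], where subgradients need to be tested only at points violating the desired estimate. The substance of Theorem 3.5 is that so small a test set is sufficient. In Section 5 the necessity half is no longer built in.

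Several ingredients come from earlier work. The combination of Ekeland's principle with a sum rule is the scheme of [6, 10, 14], and the change of scale in the residual is familiar from [1, 12]. Normal directions to the solution set are used in [13] for convex error bounds and in [19] for weak sharp minima. When $S=\{\bar x\}$, exact alignment describes the tangency variety, on which Phạm [17] computes growth exponents and constants at isolated minimizers of semialgebraic functions; see also [9]. Lemma 5.1 adapts the curve argument behind the gradient inequalities of [2, 12].

Section 2 collects the tools. Section 3 proves the general formula, and Section 4 examines its hypotheses. Section 5 treats subanalytic mappings, and Section 6 applies the results to error bounds.

Our notation follows [14, 16]. The space $X\times Y$ carries the maximum norm, so its dual carries the sum norm. We write $B(x,r)$ for an open ball and $J(y):=\{y^*\,|\ \|y^*\|=1,\ \langle y^*,y\rangle=\|y\|\}$ for the duality mapping. We use the conventions $\inf\emptyset=\infty$, $1/0=\infty$ and $1/\infty=0$. In all proofs we take $\bar x=0$.

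## 2 Preliminaries from Variational Analysis and Subanalytic Geometry

We denote by $\widehat\partial$ and $\widehat N$ the regular (Fréchet) subdifferential and normal cone [16], and by $\partial_C$ and $N_C$ those of Clarke [4]. The regular upper subdifferential is $\widehat\partial^+f:=-\widehat\partial(-f)$. For locally Lipschitz $f$ we have $\partial_C(-f)=-\partial_Cf$ and $\widehat\partial^+f\subset\partial_Cf$. The regular coderivative is

$$\widehat D^*F(x,y)(y^*):=\big\{x^*\,\big|\ (x^*,-y^*)\in\widehat N\big((x,y);\operatorname{gph}F\big)\big\},$$

and $D_C^*F$ is defined in the same way from $N_C$. In finite dimensions we also use the limiting coderivative $D^*F\subset D^*_CF$, which is generated by limits of regular normals at nearby points.

Ekeland's principle [3, Section 2.1] is used in the following form. Let $\Psi$ be continuous and bounded below on a complete metric space, and let $z_0$ be a point of that space. Then there is a point $z$ that minimizes $\Psi+\frac12d(\cdot,z)$ and satisfies $\Psi(z)+\frac12d(z,z_0)\le\Psi(z_0)$.

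Part (i) of the next lemma is in [4, Sections 2.3 and 2.4]. Part (ii) follows by repeated use of the fuzzy sum rule [16, Theorem 2.33].

**Lemma 2.1 (conditions for constrained minima).** *Let $\Omega$ be a closed subset of a Banach space, and let $f_1,\dots,f_l$ be Lipschitz around $z\in\Omega$. Suppose that $z$ is a local minimizer of $f_1+\dots+f_l$ on $\Omega$.*

(i) *We have $0\in\partial_Cf_1(z)+\dots+\partial_Cf_l(z)+N_C(z;\Omega)$.*

(ii) *If the space is Asplund, there are sequences $z_{ik}\to z$, $i=0,\dots,l$, with $z_{0k}\in\Omega$, and elements $n_k\in\widehat N(z_{0k};\Omega)$ and $z_{ik}^*\in\widehat\partial f_i(z_{ik})$ such that $\|n_k+z_{1k}^*+\dots+z_{lk}^*\|\to0$.*

The following chain rule can be found in [6, Lemma 2.3].

**Lemma 2.2 (change of scale).** *Let $f$ be Lipschitz around $z$, and let $\theta$ be $C^1$ around $f(z)$ with $\theta'(f(z))>0$. Then $\partial(\theta\circ f)(z)=\theta'(f(z))\,\partial f(z)$ for both $\partial=\widehat\partial$ and $\partial=\partial_C$.*

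In this paper *definable* means globally subanalytic. Semialgebraic sets and bounded subanalytic sets are definable, and so is every set described by a first-order formula in definable data. In particular, the Clarke subdifferential and normal cone mappings of definable data are definable. For these facts and for (i) and (ii) below, see [7].

**Lemma 2.3 (definable sets and curves).**

(i) *Definable subsets of $\mathbb R$ are finite unions of points and intervals. Every definable multifunction with nonempty values has a definable selection. Every point in the closure of a definable set is the limit of a definable curve in that set.*

(ii) *A definable function $g\colon(0,r_0)\to\mathbb R$ is $C^1$ for small $r$. Either it vanishes for small $r$, or $g(r)\sim cr^b$ and $rg'(r)/g(r)\to b$ as $r\downarrow0$, with $c\ne0$ and $b\in\mathbb Q$. In particular, $rg'(r)\to0$ if $g$ is bounded.*

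(iii) *Let $f$ be lower semicontinuous and definable, and let $z\colon(0,r_0)\to\operatorname{dom}f$ be a definable curve. Then for all small $r$ we have $\langle z^*,\dot z(r)\rangle=(f\circ z)'(r)$ whenever $z^*\in\partial_Cf(z(r))$.*

Assertion (iii) follows from the projection formula [2, Corollary 9], since the curve eventually stays in one stratum. For an indicator function it says that Clarke normals to a closed definable set are orthogonal to $\dot z(r)$.

## 3 Exact Coderivative Formula for the q-Subregularity Modulus

Put $G:=\{(x,y)\in\operatorname{gph}F\,|\ \rho(x)>0\}$, and note that $y\ne0$ on $G$. By (1.1),

$$\sigma_q:=\frac1{\operatorname{subreg}^qF(\bar x,0)}=\sup_{\epsilon>0}\ \inf\Big\{\frac{\|y\|^q}{\rho(x)}\ \Big|\ (x,y)\in G,\ \|x-\bar x\|<\epsilon\Big\}.\tag{3.1}$$

Thus $F$ is metrically $q$-subregular at $(\bar x,0)$ if and only if $\sigma_q>0$.

**Definition 3.1 (tolerances).** *A* tolerance *is a continuous concave function $\omega\colon[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. It is* admissible *if $\int_0^1dr/\omega(r)<\infty$.*

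Admissibility is the negation of Osgood's uniqueness condition for differential equations. Our main example is

$$\omega_0(r):=r\log^2r\quad\text{for }0<r\le e^{-2},$$

extended by a constant for larger $r$.

**Definition 3.2 (defects and aligned triples).** *For $(x,y)\in G$ and $\mu\ge0$, the* defect *is*

$$\Delta(x,y,\mu):=\inf\big\{\|x^*-\mu\xi\|+\|y^*-j\|\ \big|\ x^*\in D_C^*F(x,y)(y^*),\ \xi\in\partial_C\rho(x),\ j\in J(y)\big\},$$

*and the* regular defect *is*

$$\begin{aligned}\widehat\Delta(x,y,\mu):=\sup_{\nu>0}\inf\big\{\|x^*-\mu\xi\|+\|y^*-j\|\ \big|\ &x^*\in\widehat D^*F(u,v)(y^*),\ \xi\in\widehat\partial^+\rho(u'),\ j\in J(v'),\\&u,u'\in B(x,\nu),\ v,v'\in B(y,\nu)\big\}.\end{aligned}$$

*The set $\mathcal A_\omega$ of* aligned triples *consists of all $(x,y,\mu)\in G\times\mathbb R_+$ with $\Delta(x,y,\mu)\le\omega(\|y\|)$. The set $\widehat{\mathcal A}_\omega$ is defined in the same way from $\widehat\Delta$.*

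In finite dimensions, passing to the limit gives $\Delta\le\widehat\Delta$, and so $\widehat{\mathcal A}_\omega\subset\mathcal A_\omega$. For any set $\mathcal B\subset G\times\mathbb R_+$ we put

$$\mathcal B(\epsilon):=\{(x,y,\mu)\in\mathcal B\,|\ \|x-\bar x\|<\epsilon,\ \|y\|<\epsilon\},\qquad\liminf_{\mathcal B}:=\sup_{\epsilon>0}\ \inf_{\mathcal B(\epsilon)},$$

and we consider three constants:

$$\gamma_q(\mathcal B):=\liminf_{\mathcal B}q\mu\|y\|^{q-1},\qquad\kappa(\mathcal B):=\liminf_{\mathcal B}\frac{\|y\|}{\mu\rho(x)},$$

$$\gamma_q^+(\mathcal B):=\sup_{0<\epsilon<1}\inf\big\{q\mu\|y\|^{q-1}\ \big|\ (x,y,\mu)\in\mathcal B(\epsilon),\ \ q\mu\rho(x)\ge(1-\epsilon)\|y\|\big\}.\tag{3.2}$$

The last constraint in (3.2) is the Euler inequality. It is a one-sided form of Euler's identity for a residual that is homogeneous of degree $1/q$ in the distance.

As an illustration, let $F$ be a matrix $A$ between Euclidean spaces, and let $P$ be the projector onto $(\ker A)^\perp$. The defect vanishes exactly when $A^\top Ax/\|Ax\|=\mu Px/\|Px\|$. The multipliers with zero defect are therefore the nonzero singular values of $A$.

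The proof of the main theorem uses two functions of one variable.

**Lemma 3.3 (weight generated by a tolerance).** *Let $\omega$ be admissible and $q>0$. There is a continuous function $h\colon(0,\infty)\to(0,\infty)$ such that $h(r)$ and $r^q/h(r)$ are nondecreasing, $r/h(r)\le\omega(r)$ for $r\le1$, and $\varphi(r):=\int_0^rh(s)s^{-1}ds$ is finite.*

**Proof.** Let $h_0(r):=r/\omega(r)$ for $r\le1$ and $h_0(r):=h_0(1)$ for $r>1$. By concavity of $\omega$, this function is nondecreasing and bounded. Define

$$h(r):=q\int_1^\infty h_0(rt)\,t^{-q-1}dt=qr^q\int_r^\infty h_0(s)\,s^{-q-1}ds.$$

The first expression shows that $h$ is nondecreasing and $h\ge h_0$. The second shows that $h$ is continuous and $h(r)/r^q$ is nonincreasing. By Tonelli's theorem,

$$\int_0^1\frac{h(r)}r\,dr=q\int_1^\infty\Big(\int_0^1\frac{ds}{\omega(s)}+h_0(1)\log t\Big)t^{-q-1}dt<\infty.\qquad\square$$

**Lemma 3.4 (barrier).** *Let $\sigma_q<\tau<\infty$ and $\epsilon\in(0,1)$. There is $\delta\in(0,\epsilon)$ with the following property. For every $\eta>0$ there is a $C^1$ function $\chi$ on $[0,\infty)$ with $\chi(0)=0$, $\chi'(0)>\sigma_q$,*

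$$0<(1-\epsilon)\frac{\chi(s)}s\le\chi'(s)\le\tau\quad\text{for all }s>0,\tag{3.3}$$

*and such that*

$$(x,y)\in G,\quad\|x-\bar x\|\le\delta,\quad\|y\|^q<\chi(\rho(x))\quad\Longrightarrow\quad\chi(\rho(x))\le\eta^q.\tag{3.4}$$

**Proof.** If $\sigma_q=0$, take $\delta:=\epsilon/2$ and $\chi(s):=\min\{\tau,\eta^q\}s$. Then (3.4) holds because $\rho(x)\le\|x\|<1$.

If $\sigma_q>0$, choose $\delta\in(0,\epsilon)$ such that $\|y\|^q\ge\frac12\sigma_q\rho(x)$ for all $(x,y)\in G$ with $\|x\|\le\delta$. Put

$$\chi(s):=\tau s\,(1+s/s_0)^{-\epsilon},\qquad s_0:=\eta^q\tau^{-1}(2\tau/\sigma_q)^{-1/\epsilon}.$$

Then $\chi'(0)=\tau$ and $s\chi'(s)/\chi(s)=1-\epsilon s/(s_0+s)$, which gives (3.3). The premise of (3.4) implies $\frac12\sigma_q<\tau(1+\rho(x)/s_0)^{-\epsilon}$. Hence $\rho(x)<s_0(2\tau/\sigma_q)^{1/\epsilon}$, and $\chi(\rho(x))\le\tau\rho(x)\le\eta^q$. $\square$

**Theorem 3.5 (exact formula for the $q$-subregularity modulus).** *Let $F\colon X\rightrightarrows Y$ be a closed-graph multifunction between Banach spaces with $0\in F(\bar x)$. Let $q>0$, and let $\omega$ be an admissible tolerance. Then*

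$$\operatorname{subreg}^qF(\bar x,0)=\frac1{\gamma_q^+(\mathcal A_\omega)}.$$

*In particular, $F$ is metrically $q$-subregular at $(\bar x,0)$ if and only if $\gamma_q^+(\mathcal A_\omega)>0$. If $X$ and $Y$ are Asplund, the same holds with $\widehat{\mathcal A}_\omega$ in place of $\mathcal A_\omega$.*

**Proof.** The Euler inequality gives $q\mu\|y\|^{q-1}\ge(1-\epsilon)\|y\|^q/\rho(x)$. Hence $\gamma_q^+(\mathcal B)\ge\sigma_q$ for every $\mathcal B$.

For the converse, let $\sigma_q<\tau<\infty$ and $\epsilon\in(0,1)$. It suffices to find a triple in $\mathcal A_\omega(\epsilon)$, which in the Asplund case also lies in $\widehat{\mathcal A}_\omega(\epsilon)$, such that

$$q\mu\|y\|^{q-1}\le\tau\quad\text{and}\quad q\mu\rho(x)\ge(1-\epsilon)\|y\|.\tag{3.5}$$

*Step 1: choice of the point.* Take $h$ and $\varphi$ from Lemma 3.3 and $\delta$ from Lemma 3.4. Choose $\eta\in(0,\epsilon)$ with $\varphi(\eta)<\delta/4$. Let $\chi$ be the corresponding barrier, and put $\psi:=\chi^{1/q}$. On the complete metric space $M:=\{(u,v)\in\operatorname{gph}F\,|\ \|u\|\le\delta\}$ consider the continuous function

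$$\Psi(u,v):=\varphi(\|v\|)-\varphi\big(\psi(\rho(u))\big).$$

Since $\varphi$ is strictly increasing, (3.4) shows that on $M$

$$\Psi(u,v)<0\quad\Longrightarrow\quad(u,v)\in G\ \text{ and }\ 0<\|v\|<\psi(\rho(u))\le\eta.\tag{3.6}$$

In particular, $\Psi\ge-\varphi(\eta)$ on $M$.

Fix $\tau_1\in(\sigma_q,\chi'(0))$. By (3.1) there are points of $G$ with $\|v\|^q<\tau_1\rho(u)$ and $\|u\|$ arbitrarily small. Also $\tau_1s\le\chi(s)$ for small $s$. So we find $(x_0,y_0)\in M$ with $\|x_0\|<\delta/2$ and $\Psi(x_0,y_0)<0$.

Ekeland's principle gives a point $(x,y)\in M$ that minimizes $\Psi+\frac12\|\cdot-(x,y)\|$ on $M$ and satisfies

$$\Psi(x,y)+\tfrac12\|(x,y)-(x_0,y_0)\|<0.$$

Thus (3.6) applies to $(x,y)$, and $\|x\|\le\|x_0\|+2\varphi(\eta)<\delta$. Consequently, $(x,y)$ is a local minimizer on $\operatorname{gph}F$ of the sum of the three functions

$$\varphi(\|v\|),\qquad-\varphi\big(\psi(\rho(u))\big),\qquad\tfrac12\|(u,v)-(x,y)\|.\tag{3.7}$$

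They are Lipschitz around $(x,y)$ because $y\ne0$ and $\rho(x)>0$.

*Step 2: choice of the multiplier.* Put $r:=\|y\|$, $s:=\rho(x)$ and $R:=\psi(s)$, so that $0<r<R\le\eta$ and $R^q=\chi(s)$. Define

$$a:=\varphi'(r)=\frac{h(r)}r,\qquad b:=(\varphi\circ\psi)'(s)=\frac{h(R)\chi'(s)}{q\chi(s)},\qquad\mu:=\frac ba.$$

The two monotonicity properties in Lemma 3.3, together with (3.3), give

$$q\mu r^{q-1}=\frac{r^q/h(r)}{R^q/h(R)}\,\chi'(s)\le\tau,\qquad\frac{q\mu s}r=\frac{h(R)}{h(r)}\cdot\frac{s\chi'(s)}{\chi(s)}\ge1-\epsilon.$$

This is (3.5).

*Step 3: alignment in Banach spaces.* Apply Lemmas 2.1(i) and 2.2 to (3.7). We obtain $j\in J(y)$, $\xi\in\partial_C\rho(x)$ and $n\in N_C((x,y);\operatorname{gph}F)$ with

$$\|n+(-b\xi,aj)\|\le\tfrac12.$$

Writing $n/a=(x^*,-y^*)$, we get

$$\Delta(x,y,\mu)\le\frac1{2a}=\frac r{2h(r)}\le\omega(r).$$

*Step 4: alignment in Asplund spaces.* Use Lemma 2.1(ii) instead. It gives points $(u_k,v_k)\to(x,y)$ in $\operatorname{gph}F$, points $u_k'\to x$ and $v_k'\to y$, and elements $n_k\in\widehat N((u_k,v_k);\operatorname{gph}F)$, $\xi_k\in\widehat\partial^+\rho(u_k')$ and $j_k\in J(v_k')$ such that

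$$\limsup_{k\to\infty}\|n_k+(-b_k\xi_k,a_kj_k)\|\le\tfrac12.$$

Here $a_k:=\varphi'(\|v_k'\|)\to a$ and $b_k:=(\varphi\circ\psi)'(\rho(u_k'))\to b$. Since $\|\xi_k\|\le1=\|j_k\|$, we may replace $a_k,b_k$ by $a,b$. Division by $a$ gives $\widehat\Delta(x,y,\mu)\le1/(2a)\le\omega(r)$. $\square$

We now compare this with [14, Theorem 3.3]. Let $J_\epsilon^q(y)$ be the set of all $w^*/\|w^*\|$, where $w^*\ne0$ and $\|w^*-q\|y\|^{q-1}j\|\le\epsilon$ for some $j\in J(y)$. The constant of Li and Mordukhovich is

$$\begin{aligned}\alpha:=\sup_{\epsilon>0}\inf\big\{q\|x^*\|\,\|y'\|^{q-1}\ \big|\ &(x,y)\in G,\ \|x-\bar x\|<\epsilon,\ \|y\|<\min\{\epsilon,\|x-\bar x\|^{1/2}\},\\&0\ne y'\in B(y,\|x-\bar x\|^{1/q}),\ x^*\in\widehat D^*F(x,y)(J_\epsilon^q(y'))\big\}.\end{aligned}$$

Following Kruger's modification [10], let $\alpha^+$ be obtained by replacing the minimized quantity by its maximum with $\|y\|^q/\|x-\bar x\|$.

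**Corollary 3.6 (comparison with earlier constants).** *Let $X$ and $Y$ be Asplund, and let $q\in(0,1]$. Then*

$$\alpha\le\alpha^+\le\liminf_{\widehat{\mathcal A}_{\omega_0}}\ \max\Big\{q\mu\|y\|^{q-1},\frac{\|y\|^q}{\|x-\bar x\|}\Big\}\le\gamma_q^+(\widehat{\mathcal A}_{\omega_0})=\sigma_q.$$

**Proof.** The first inequality is clear. The third holds because the Euler inequality implies

$$\frac{\|y\|^q}{\|x\|}\le\frac{\|y\|^q}{\rho(x)}\le\frac{q\mu\|y\|^{q-1}}{1-\epsilon}.$$

For the second, let $\tau$ exceed the lower limit, and fix $\epsilon>0$. There are triples in $\widehat{\mathcal A}_{\omega_0}$, with $(x,y)$ arbitrarily close to the origin, at which the maximum is less than $\tau$. Put $r:=\|y\|$ and $\theta:=2\omega_0(r)$. Close enough to the origin,

$$\|x\|<\epsilon,\qquad r<(\tau\|x\|)^{1/q}<\min\{\epsilon,\|x\|^{1/2}\},\qquad\theta<1,\qquad qr^{q-1}\theta<\epsilon.$$

By the definition of $\widehat\Delta$, there are points $(u,v,v')$ arbitrarily close to $(x,y,y)$, and elements $x^*\in\widehat D^*F(u,v)(y^*)$ and $j\in J(v')$, with $\|x^*\|\le\mu+\theta$ and $\|y^*-j\|\le\theta$. Then $y^*/\|y^*\|\in J_\epsilon^q(v')$, and the quadruple $(u,v,v',x^*/\|y^*\|)$ is feasible in the definition of $\alpha^+$. The infimum there is thus at most $(\tau+qr^{q-1}\theta)/(1-\theta)$. This bound tends to $\tau$ as $r\to0$. $\square$

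The theorem also gives a pointbased condition that needs no normal compactness, and an estimate of the *best order*

$$\bar q:=\sup\{q>0\,|\ F\text{ is metrically }q\text{-subregular at }(\bar x,0)\},\qquad\sup\emptyset:=0.$$

Let $\Sigma_q(\mathcal B)$ be the set of finite limits of $q\mu_k\|y_k\|^{q-1}$ along sequences in $\mathcal B$ with $(x_k,y_k)\to(\bar x,0)$.

**Corollary 3.7 (pointbased condition and order estimate).** *In the setting of Theorem 3.5, let $\mathcal B=\mathcal A_\omega$, or let $\mathcal B=\widehat{\mathcal A}_\omega$ in Asplund spaces.*

(i) *We have $\sigma_q\in\Sigma_q(\mathcal B)\cup\{\infty\}$. In particular, $0\notin\Sigma_q(\mathcal B)$ implies metric $q$-subregularity.*

(ii) *We have $\bar q\ge\kappa(\mathcal B)$.*

**Proof.** If $\sigma_q<\infty$, then (i) follows by taking $1/k$-minimizers in (3.2) with $\epsilon=1/k$. If $0<q<\kappa(\mathcal B)$, then for small $\epsilon$ no triple in $\mathcal B(\epsilon)$ satisfies the Euler inequality. Hence $\sigma_q=\gamma_q^+(\mathcal B)=\infty$, which proves (ii). $\square$

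Assertion (ii) derives subregularity from an *upper* bound on the multipliers.

**Remark 3.8 (partial knowledge of the solution set).** Replacing $\partial_C\rho(x)$ or $\widehat\partial^+\rho(u')$ by a larger set preserves sufficiency. The dual unit ball leads back to a test on norms. If $S$ is invariant under translations along a subspace, one may use the part of that ball which annihilates the subspace.

Furthermore, the proof of Theorem 3.5 uses only that $\rho$ is nonnegative, is $1$-Lipschitz, and vanishes on $S$. It therefore computes the right-hand side of (3.1) for every such function, for example a scaled residual of a simpler system with the same solutions.

## 4 Optimality of the Hypotheses

We first show that admissibility cannot be weakened, even for scalar functions on the plane whose solution set is a line.

**Theorem 4.1 (admissibility is necessary).** *Let $\omega$ be a tolerance with $\int_0^1dr/\omega(r)=\infty$. There is a continuous function $f\colon\mathbb R^2\to\mathbb R$ with $S=\mathbb R\times\{0\}$, of class $C^1$ off $S$, such that:*

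(i) *$f$ is not metrically $q$-subregular at the origin for any $q>0$;*

(ii) *$\mathcal A_\omega(\epsilon)=\widehat{\mathcal A}_\omega(\epsilon)=\emptyset$ for all small $\epsilon>0$.*

*Hence the conclusion of Theorem 3.5 holds for all closed-graph mappings if and only if the tolerance is admissible.*

**Proof.** Concavity gives $\omega(r)\le\omega(1)r$ for $r\ge1$. Therefore $\Phi(r):=\int_1^rds/\omega(s)$ is a $C^1$ diffeomorphism of $(0,\infty)$ onto $\mathbb R$. Define

$$f(z,t):=\Phi^{-1}\big(\Phi(e^{-1/|t|})+3z\big)\ \text{ for }t\ne0,\qquad f(z,0):=0.$$

As $t\to0$, the argument of $\Phi^{-1}$ tends to $-\infty$ locally uniformly in $z$, so $f$ is continuous. Assertion (i) follows from $\rho(0,t)=|t|$ and $f(0,t)=e^{-1/|t|}$.

Let $x=(z,t)$ with $t\ne0$, and let $y=f(x)$. Then $\partial f/\partial z=3\omega(y)$, $\partial_C\rho(x)=\{(0,\operatorname{sgn}t)\}$, $J(y)=\{1\}$ and $D_C^*f(x,y)(y^*)=\{y^*\nabla f(x)\}$. Looking at the $z$-component, we get for every $\mu\ge0$

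$$\widehat\Delta(x,y,\mu)\ge\Delta(x,y,\mu)\ge\inf_{y^*\in\mathbb R}\big(3\omega(y)|y^*|+|y^*-1|\big)=\min\{3\omega(y),1\}.$$

This exceeds $\omega(y)$ whenever $\omega(y)<1$, which proves (ii). $\square$

**Example 4.2 (the Euler inequality cannot be dropped in general).** Take the mapping $F(x)=[\phi(x),\infty)$ from [14, Example 4.3]. Here $\phi$ is continuous, vanishes on $(-\infty,0]$, satisfies $\phi(x)\ge x/2$, and is constant on a sequence of intervals of positive numbers tending to $0$. Thus $\sigma_1\ge\frac12$. At interior points of these intervals both defects of $(x,\phi(x),0)$ vanish. Hence $\gamma_1(\mathcal A_\omega)=\gamma_1(\widehat{\mathcal A}_\omega)=0$.

**Example 4.3 (information on the solution set is needed).** Fix $q>0$ and an integer $m>1/q$. For $k\in\mathbb N$, let $F_k\colon\mathbb R^2\rightrightarrows\mathbb R$ have the closed semialgebraic graph

$$\{((t,0),t^m)\,|\ t\in\mathbb R\}\cup\{((t,t^k),0)\,|\ t\in\mathbb R\}.$$

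The set $G$, and all coderivatives at its points, do not depend on $k$. But $\rho(t,0)$ is of exact order $|t|^k$, so $F_k$ is metrically $q$-subregular at the origin if and only if $k\ge mq$. Thus no condition that sees only $G$ and the coderivatives on $G$ characterizes $q$-subregularity.

## 5 Sharper Results for Subanalytic Mappings

In this section $X$ and $Y$ are Euclidean spaces, and $\operatorname{gph}F$ is closed and subanalytic. Intersecting the graph with a closed ball around $(\bar x,0)$ changes neither $\rho$ near $\bar x$ nor any of our constants. We may therefore assume that the graph is compact and definable. Then $\rho$ and $\Delta$ are definable. We write $\mathcal A:=\mathcal A_{\omega_0}$ and $\widehat{\mathcal A}:=\widehat{\mathcal A}_{\omega_0}$.

The set $\mathcal A$ need not be definable, because $\omega_0$ is not. The next lemma nevertheless provides curves on which the multiplier can be computed.

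**Lemma 5.1 (multipliers along curves).** *Let $Z\subset G\times\mathbb R_+$ be a definable set that contains triples from $\mathcal A$ with arbitrarily small $\|y\|$. Then there are a definable curve $(x(r),y(r),\mu(r))\in Z$, $0<r<r_0$, and numbers $b,c>0$ such that, as $r\downarrow0$,*

$$\|y(r)\|=r,\qquad\rho(x(r))\sim cr^b,\qquad\mu(r)\,bc\,r^{b-1}\to1.$$

**Proof.** By Lemma 2.3(i), $\|y\|$ takes every small positive value on $Z$. The function

$$g(r):=\inf\{\Delta(x,y,\mu)\,|\ (x,y,\mu)\in Z,\ \|y\|=r\}$$

is definable. It is finite because $\Delta\le\mu+1$. Along a sequence tending to $0$ we have $g(r)\le r\log^2r$. By Lemma 2.3(ii), either $g$ vanishes for small $r$ or its leading exponent is at least $1$. Thus $g(r)<Kr$ for some $K>0$ and all small $r$.

Select, definably in $r$, a triple $(x,y,\mu)\in Z$ with $\|y\|=r$ and elements $x^*\in D_C^*F(x,y)(y^*)$ and $\xi\in\partial_C\rho(x)$ such that

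$$\|x^*-\mu\xi\|+\|y^*-y/r\|<Kr.$$

Apply Lemma 2.3(iii) to the indicator function of the graph and to $\rho$, and differentiate $\|y(r)\|=r$. For small $r$ this gives

$$\langle x^*,\dot x\rangle=\langle y^*,\dot y\rangle,\qquad\langle\xi,\dot x\rangle=(\rho\circ x)',\qquad\langle y/r,\dot y\rangle=1.$$

It follows that

$$|\mu\,(\rho\circ x)'-1|\le Kr\max\{\|\dot x\|,\|\dot y\|\}.$$

The right-hand side tends to $0$ by Lemma 2.3(ii), since $x(r)$ and $y(r)$ are bounded.

Finally, every cluster point of $x(r)$ lies in $S$ because the graph is closed. Hence $0<\rho(x(r))\to0$. By Lemma 2.3(ii), there are $b,c>0$ with $\rho(x(r))\sim cr^b$ and $(\rho\circ x)'(r)\sim bc\,r^{b-1}$. $\square$

**Theorem 5.2 (exact modulus and best order without the Euler inequality).** *Let $F$ be a multifunction between Euclidean spaces with closed subanalytic graph, and let $0\in F(\bar x)$.*

(i) *For every $q>0$ we have $\sigma_q=\gamma_q(\mathcal A)=\gamma_q(\widehat{\mathcal A})$. In particular, $F$ is metrically $q$-subregular at $(\bar x,0)$ if and only if $0\notin\Sigma_q(\mathcal A)$.*

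(ii) *The best order is $\bar q=\kappa(\mathcal A)=\kappa(\widehat{\mathcal A})$.*

**Proof.** (i) Theorem 3.5 gives $\gamma_q(\mathcal A)\le\gamma_q(\widehat{\mathcal A})\le\sigma_q$. Suppose that $\gamma_q(\mathcal A)<\tau<\tau'<\sigma_q$. Choose $\delta>0$ such that $\rho(x)\le\|y\|^q/\tau'$ for $(x,y)\in G$ with $\|x\|\le\delta$. Since $G$ accumulates at the origin, the definable function

$$H(r):=\sup\{\rho(x)\,|\ (x,y)\in G,\ \|x\|\le\delta,\ \|y\|=r\}$$

is defined and $C^1$ on some interval $(0,r_0)$. There it satisfies $0<H(r)\le r^q/\tau'$. Hence $H(r)\sim c_0r^{b_0}$ with $c_0>0$, where either $b_0>q$, or $b_0=q$ and $c_0\le1/\tau'$. In both cases

$$\lim_{r\downarrow0}\frac{H'(r)}{qr^{q-1}}\le\frac1{\tau'}.\tag{5.1}$$

Fix $\lambda\in(\tau/\tau',1)$ and consider the definable set

$$Z:=\{(x,y,\mu)\in G\times\mathbb R_+\,|\ \|x\|\le\delta,\ \|y\|<r_0,\ \mu H'(\|y\|)\le\lambda\}.$$

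By (5.1) and $\gamma_q(\mathcal A)<\tau$, it satisfies the assumption of Lemma 5.1. Along the resulting curve we have $\rho(x(r))\le H(r)$. So either $b>b_0$, or $b=b_0$ and $c\le c_0$. Therefore

$$1=\lim_{r\downarrow0}\mu(r)\,bc\,r^{b-1}\le\lambda\lim_{r\downarrow0}\frac{bc\,r^{b-1}}{H'(r)}\le\lambda,$$

a contradiction. The last assertion of (i) follows from $\gamma_q(\mathcal A)=\inf\Sigma_q(\mathcal A)$, where the infimum is attained when it is finite.

(ii) Corollary 3.7 gives $\kappa(\mathcal A)\le\kappa(\widehat{\mathcal A})\le\bar q$. Suppose that $\kappa(\mathcal A)<q'<q$ and that (1.1) holds with order $q$ for $\|x\|\le\delta$. Apply Lemma 5.1 to

$$Z:=\{(x,y,\mu)\in G\times\mathbb R_+\,|\ \|x\|\le\delta,\ \|y\|\le q'\mu\rho(x)\}.$$

Along the resulting curve $r/(\mu(r)\rho(x(r)))\to b$, and so $b\le q'$. On the other hand, $\rho(x(r))=O(r^q)$ forces $b\ge q$. This contradiction completes the proof. $\square$

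For subanalytic mappings, the alignment inequality can be replaced by an exact relation. Let $\mathcal E$ be the set of all $(x,y,\mu)\in G\times\mathbb R_+$ such that

$$\mu\xi-\omega_0(\|y\|)(x-\bar x)\in D^*F(x,y)\Big(\frac y{\|y\|}\Big)\quad\text{for some }\xi\in\partial_C\rho(x).\tag{5.2}$$

Where $F$ and $\rho$ are smooth on $X=\mathbb R^n$, this is a system of $n$ equations in the $n+1$ unknowns $(x,\mu)$.

**Theorem 5.3 (reduction to an exact inclusion).** *In the setting of Theorem 5.2 we have $\sigma_q=\gamma_q(\mathcal E)$ for every rational $q>0$. Furthermore, $\bar q=\kappa(\mathcal E)$.*

**Proof.** Since $\mathcal E(1)\subset\mathcal A$, Theorem 5.2 gives

$$\sigma_q\le\gamma_q(\mathcal E)\le\gamma_q^+(\mathcal E)\quad\text{and}\quad\bar q\le\kappa(\mathcal E).$$

It remains to prove $\gamma_q^+(\mathcal E)\le\sigma_q$ for rational $q$. The inequality $\kappa(\mathcal E)\le\bar q$ then follows by the argument of Corollary 3.7(ii), applied to rational orders.

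Let $\sigma_q<\tau<\infty$ and $\epsilon\in(0,1)$, and take $\delta$ from Lemma 3.4. Put $\varphi(0):=0$ and $\varphi(r):=1/|\log r|$ on $(0,\frac12]$. Extend $\varphi$ to a continuous strictly increasing function on $[0,\infty)$. Choose

$$0<\eta<\min\{\epsilon,e^{-2},e^{-2/q}\}\quad\text{with}\quad2\varphi(\eta)<\delta^2.$$

On $(0,\eta]$ we have $\varphi'=1/\omega_0$, and both $h(r):=r\varphi'(r)=1/\log^2r$ and $r^q/h(r)$ are increasing. Define $\chi$, $\psi$, $M$ and $\Psi$ as in the proof of Theorem 3.5. Then (3.6) holds.

We claim that $\Psi(u,v)+\frac12\|u\|^2$ takes a negative value on $M$. Choose $\sigma_q<\tau_1<\tau_2<\chi'(0)$. The set $\{(u,v)\in G\,|\ \|v\|^q<\tau_1\rho(u)\}$ is definable because $q$ is rational, and the origin is in its closure. Take a definable curve in this set tending to the origin, and write $r=\|v\|$ along it.

By Lemma 2.3(ii), there is $\nu>0$ such that eventually $\|u\|\le r^\nu$. Eventually also $\psi(\rho(u))\ge\lambda r$, where $\lambda:=(\tau_2/\tau_1)^{1/q}>1$. Hence

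$$\Psi(u,v)+\tfrac12\|u\|^2\le\varphi(r)-\varphi(\lambda r)+\tfrac12r^{2\nu}\le-\frac{\log\lambda}{\log^2r}+\tfrac12r^{2\nu}<0$$

for small $r$, as claimed.

Let $(x,y)$ minimize $\Psi(u,v)+\frac12\|u\|^2$ on the compact set $M$. Then (3.6) applies to $(x,y)$, and $\|x\|^2<2\varphi(\eta)<\delta^2$. Define $a$, $b$ and $\mu$ as in Step 2 of the proof of Theorem 3.5. That step gives (3.5).

Now apply Lemmas 2.1(ii) and 2.2 as in Step 4, with $\frac12\|u\|^2$ as the third function. Pass to a subsequence along which $\xi_k\to\xi\in\partial_C\rho(x)$. The regular normals $n_k$ then converge to $(b\xi-x,-ay/\|y\|)$. Division by $a=1/\omega_0(\|y\|)$ gives (5.2). Thus $(x,y,\mu)\in\mathcal E(\epsilon)$ satisfies (3.5), and the proof is complete. $\square$

## 6 Applications to Fractional Error Bounds

We specialize Theorem 5.3 to the local error bound

$$d\big(x;[f\le0]\big)\le c\,[f(x)]_+^q\quad\text{for all }x\text{ near }\bar x.\tag{6.1}$$

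Here $S=[f\le0]$, and $\Pi(x)$ denotes the set of points of $S$ nearest to $x$.

**Corollary 6.1 (exact exponent and constant of an error bound).** *Let $f\colon\mathbb R^n\to\mathbb R$ be continuous and subanalytic, of class $C^1$ on $[f>0]$, and let $f(\bar x)=0$. Consider the pairs $(x,\mu)$ with $f(x)>0$ and $\mu\ge0$ that solve*

$$\nabla f(x)+f(x)\log^2\!f(x)\,(x-\bar x)\in\mu\operatorname{co}\Big\{\frac{x-s}{\|x-s\|}\ \Big|\ s\in\Pi(x)\Big\}.\tag{6.2}$$

*With lower limits taken over these pairs as $x\to\bar x$, the following hold.*

(i) *The supremum of the exponents $q$ for which (6.1) holds with some $c$ is $\liminf f(x)/(\mu\rho(x))$.*

(ii) *For rational $q>0$, the infimum of the constants $c$ in (6.1) is the reciprocal of $\liminf q\mu f(x)^{q-1}$.*

**Proof.** Apply Theorem 5.3 to $F:=[f]_+$. On $[f>0]$ we have $D^*F(x,f(x))(1)=\{\nabla f(x)\}$. The convex hull in (6.2) is $\partial_C\rho(x)$ by [18, Example 8.53 and Theorem 9.61]. $\square$

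For $f=|g|$ with $g$ analytic, assertion (i) expresses the Łojasiewicz distance exponent of $g$ through a tangency system, with no assumption that the zero is isolated. The nonisolated case was raised in [17, Remark 4.3]. The corollary gives a formula for this exponent; we do not claim an algorithm.

**Example 6.2 (the earlier constants can miss the order by any factor).** Let $m\ge2$ be even, let $\bar x=0$, and consider

$$f(z,t):=\big|(t-z^m)^3+z^{3m}\big|.$$

For $t\ne0$ put $w:=z^m/t$. Then $f=|t|^3p(w)$, where $p(w):=1-3w+3w^2>0$. Thus $S=\mathbb R\times\{0\}$ and $\rho=|t|$.

On the curve $t=z^m$, $z>0$, we have $f=z^{3m}$ and $\nabla f=(3mz^{3m-1},0)$. Both $q\|\nabla f\|f^{q-1}$ and $f^q/\|x\|$ are $O(z^{3mq-1})$ there. Hence

$$\alpha=\alpha^+=0\quad\text{for all }q\in\big(\tfrac1{3m},1\big].$$

On the same curve $\|\nabla f\|/\rho^2\to0$, so the distance-weighted condition $\liminf\|\nabla f\|/\rho^2>0$ for the order $\frac13$ also fails.

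Now solve (6.2). Its $t$-component reads

$$\mu=3t^2(1-w)^2+|t|f\log^2f.$$

Its $z$-component says that either $z=0$ or $3mz^{m-2}(1-2w)=t\,p(w)\log^2f$. Near the origin with $z\neq0$, the latter equation forces $t>0$ and $0<w<\frac12$, and it becomes

$$3m\,w^{1-2/m}(1-2w)=t^{2/m}p(w)\log^2f.$$

The right-hand side tends to $0$ with $t$. So along solutions of (6.2), $w$ can cluster only at $0$ and $\frac12$. Both values occur: the first for $z=0$, and the second because the last equation has a root $w\in(\frac14,\frac12)$ for each small $t>0$. Along these solutions,

$$\frac f{\mu\rho}=\frac{p(w)}{3(1-w)^2}+o(1)\to\frac13,\qquad\frac13\mu f^{-2/3}=\frac{(1-w)^2}{p(w)^{2/3}}+o(1).$$

The second quantity has the cluster values $1$ and $4^{-1/3}$. Corollary 6.1 therefore gives

$$\bar q=\tfrac13\quad\text{and}\quad\operatorname{subreg}^{1/3}f(0,0)=4^{1/3}$$

for every even $m$, in agreement with $\min p=\frac14$. The curve $t=z^m$, which defeats the earlier tests, plays no role here because the gradient along it is parallel to $S$.
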